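# A Short Convergence Proof for Distributed Quality-Lifetime Maximization in Wireless Video Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gürses, Lin and Boutaba proposed a distributed algorithm that trades video quality against network lifetime, and gave step size bounds for its convergence. In this paper we give a short, self-contained proof of their result. The setting is theirs: a linear quality term, a quadratic lifetime term, linear and interval constraints, relaxation factors in $(0,1]$, and a problem that has an optimal solution. We write one iteration as two clippings of nearby vectors and compare them coordinate by coordinate, using only the order of points on a line. Under the original bounds, equality included, the powers, rates, inverse lifetime and prices all converge to a stationary point, also when interval constraints are active.**

## I. Introduction

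A wireless video sensor spends its battery on both encoding and communication, so better video means a shorter network lifetime. Gürses, Lin and Boutaba [1] model this trade-off as a convex program and solve it by a distributed algorithm based on prices and proximal terms. Their main result [1, Prop. 6] states that the algorithm converges to a stationary point under two explicit bounds on the step sizes.

The proof in [1] uses five lemmas and a long Lyapunov computation. It writes first-order conditions as equalities, which need not hold when a variable sits at one of its bounds, and it ends once the Lyapunov function is shown to be nonincreasing. The pattern of the algorithm and the weighted distance in that function go back to Lin and Shroff [2]. Closely related iterations are the predictor-corrector method of [3], the alternating extragradient method of [4] and the primal-dual fixed point method of [5]. The shortest analysis of this family that we know is that of Kudria, Luo and Luo [6, Lemma 3.1 and Thm. 3.2]. They combine three subgradient inequalities into an estimate of the duality gap, and then bound a correction term. The theorems of [5] and [6] allow general convex objectives. However, they do not include the lifetime update or the separate relaxation factors of [1], so they do not give its result.

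In this work we use the fact that every minimization in the algorithm clips a number to an interval. A single inequality between real numbers, proved by comparing lengths, then replaces the three subgradient inequalities, the duality gap and the correction term. The only other lemma is a Cauchy-Schwarz estimate that converts the step size bounds into a quadratic form. We obtain convergence of all iterates under the bounds of [1], for relaxation factors in $(0,1]$, whenever the problem has an optimal solution.

In vector form, our inequality is the two-projection estimate behind the extragradient method of Korpelevich [7], see also Nemirovski [8]. The Cauchy-Schwarz estimate and the convexity step for the relaxation appear in [1], and the final limit argument is the standard one for Fejér monotone sequences. We prove all of these below. Our contribution is the reduction of the whole iteration to one scalar inequality with a calculation-free proof.

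Sec. II recalls the problem and Sec. III contains the algorithm and the proof. Sec. IV evaluates the resulting step size condition on the example of [1], and Sec. V concludes.

## II. System Architecture

We write $\|\mathbf y\|_{\mathbf W}^2=\mathbf y^T\mathbf W\mathbf y$, and $(\mathbf a,\mathbf b)$ for a stacked column vector.

### A. Quality-Lifetime Maximization Problem

The variables are the encoder powers $\mathbf p$, the route rates $\mathbf x$ and the inverse lifetime $v$. With $\mathbf z=(\mathbf p,\mathbf x)$, the problem [1, (6)-(9)] is

$$\min_{\mathbf z,v}\ \frac{v^2}{2\theta}-\mathbf w^T\mathbf z\qquad\text{s.t.}\quad \mathbf K\mathbf z\le\mathbf b(v),\tag{1}$$

where $v$ and each entry of $\mathbf z$ are confined to given nonempty closed intervals, and

$$\mathbf K=\begin{bmatrix}\mathbf Q&\mathbf E\\ \mathbf 0&\mathbf G\end{bmatrix},\qquad \mathbf b(v)=(\mathbf jv,\ \boldsymbol\epsilon).$$

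Here $\theta>0$, the vector $\mathbf w$ collects the coefficients of the linear quality term, $\mathbf j>\mathbf 0$ holds the initial energies and $\boldsymbol\epsilon$ the usable fractions of the cliques. The matrices $\mathbf Q$ (encoder power), $\mathbf E$ (communication energy) and $\mathbf G=\mathbf F\mathbf C^{-1}\mathbf H$ (medium occupancy) have nonnegative entries.

The constants of [1] are as follows. The largest column sums of $\mathbf Q,\mathbf E,\mathbf G,\mathbf j$ are respectively $Q_{\mathcal S},E_{\mathcal R},L_{\mathcal R},J_T$. Their largest row sums are $Q_{\mathcal N},E_{\mathcal N},L_{\mathcal M},j'$.

As in [1], we assume that (1) has an optimal solution. For bounded intervals this only asks that (1) be feasible.

### B. Prices and Stationary Points

Let $\boldsymbol\lambda=(\boldsymbol\mu,\boldsymbol\psi)\ge\mathbf 0$ be the prices of the power and medium access constraints. The Lagrangian is

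$$L=\frac{v^2}{2\theta}-\mathbf w^T\mathbf z+\boldsymbol\lambda^T\big(\mathbf K\mathbf z-\mathbf b(v)\big),$$

and we define

$$\Phi(\mathbf z,\boldsymbol\lambda,v)=(\nabla_{\mathbf z}L,\,-\nabla_{\boldsymbol\lambda}L)=\big(\mathbf K^T\boldsymbol\lambda-\mathbf w,\ \ \mathbf b(v)-\mathbf K\mathbf z\big).$$

Let $\mathcal C$ be the box of admissible pairs $\mathbf u=(\mathbf z,\boldsymbol\lambda)$, where each price has the interval $[0,\infty)$. Brackets $[\,\cdot\,]$ denote *clipping*, which moves each coordinate to the nearest point of its own interval.

A *stationary point* is a pair $\mathbf u^*=(\mathbf z^*,\boldsymbol\lambda^*)\in\mathcal C$, together with $v^*=[\theta\,\mathbf j^T\boldsymbol\mu^*]$, such that $\Phi^*=\Phi(\mathbf z^*,\boldsymbol\lambda^*,v^*)$ satisfies

$$(\mathbf u-\mathbf u^*)^T\Phi^*\ge0\qquad\text{for all }\mathbf u\in\mathcal C.\tag{2}$$

Since $\mathcal C$ is a box, (2) is equivalent to $\mathbf u^*=[\mathbf u^*-\mathbf W^{-1}\Phi^*]$ for any positive diagonal matrix $\mathbf W$.

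These are the Karush-Kuhn-Tucker conditions of (1). For a differentiable convex objective under finitely many linear inequalities, a point is optimal if and only if it satisfies these conditions with some prices [9, Sec. 28]. Hence stationary points exist, and each one consists of an optimal solution and optimal prices.

## III. Convergence of the Dual-based Distributed Algorithm

The algorithm of [1] minimizes $L+\frac12\|\mathbf z-\hat{\mathbf z}\|_{\mathbf V}^2$ over $\mathbf z$ and $v$, where $\hat{\mathbf z}=(\hat{\mathbf p},\hat{\mathbf x})$ is the proximal center. Its parameters form three positive diagonal matrices:

- the proximal weights $\mathbf V=\mathrm{diag}(\mathbf V_p,\mathbf V_x)$, with entries $V_{ps},V_{xr}$;
- the price steps $\mathbf A=\mathrm{diag}(\mathbf A_\mu,\mathbf A_\psi)$, with entries $\alpha_{\mu n},\alpha_{\psi m}$;
- the relaxation factors $\mathbf B_z=\mathrm{diag}(\mathbf B_{\hat p},\mathbf B_{\hat x})$, with entries in $(0,1]$.

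Each minimization splits into scalar quadratics over intervals, and each of these is solved by clipping its unconstrained minimizer. Table I gives the resulting closed form of [1, Table I]. The initial values $\hat{\mathbf z}(0),\boldsymbol\lambda(0),v(0)$ are arbitrary.

**TABLE I. One iteration of the algorithm of [1]**

| Step | Update |
|---|---|
| A.1 | $\mathbf z^0(t)=\big[\hat{\mathbf z}(t)-\mathbf V^{-1}(\mathbf K^T\boldsymbol\lambda(t)-\mathbf w)\big]$ |
| A.2 | $\boldsymbol\lambda(t+1)=\big[\boldsymbol\lambda(t)+\mathbf A(\mathbf K\mathbf z^0(t)-\mathbf b(v(t)))\big]$ |
| A.3 | $v(t+1)=[\theta\,\mathbf j^T\boldsymbol\mu(t+1)]$ |
| A.4 | $\mathbf z^1(t)=\big[\hat{\mathbf z}(t)-\mathbf V^{-1}(\mathbf K^T\boldsymbol\lambda(t+1)-\mathbf w)\big]$, then $\hat{\mathbf z}(t+1)=\hat{\mathbf z}(t)+\mathbf B_z(\mathbf z^1(t)-\hat{\mathbf z}(t))$ |

The step size bounds [1, (28)-(29)] are

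$$\min_m\frac1{\alpha_{\psi m}}\ge2L_{\mathcal R}L_{\mathcal M}\max_r\frac1{V_{xr}},\tag{3}$$

$$\min_n\frac1{\alpha_{\mu n}}\ge Q_{\mathcal S}Q_{\mathcal N}\max_s\frac1{V_{ps}}+2E_{\mathcal R}E_{\mathcal N}\max_r\frac1{V_{xr}}+\theta J_Tj'.\tag{4}$$

We first give Lemma 1 on clipping and Lemma 2 on these bounds, and then prove convergence in Prop. 3.

**Lemma 1** *Let $[\,\cdot\,]$ be clipping to a closed interval that contains $s$. For all real $y,y'$,*

$$([y']-s)^2+(y'-[y])^2\le(y'-s)^2+(y'-y)^2.$$

*Proof:* The point $[y']$ lies between $y'$ and $s$. If $[y]=[y']$, the left side is the sum of the squares of the two pieces into which $[y']$ cuts that segment, so it is at most $(y'-s)^2$.

If $[y]\ne[y']$, then $y$ and $y'$ are not beyond the same endpoint of the interval, so $[y]$ lies between $y$ and $y'$. Each term on the left is then at most the corresponding term on the right. ■

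**Lemma 2** *Under (3) and (4), the following quadratic form in $\boldsymbol\lambda=(\boldsymbol\mu,\boldsymbol\psi)$ is positive definite:*

$$q(\boldsymbol\lambda)=\|\boldsymbol\lambda\|^2_{\mathbf A^{-1}}-\|\mathbf K^T\boldsymbol\lambda\|^2_{\mathbf V^{-1}}-\tfrac\theta2(\mathbf j^T\boldsymbol\mu)^2.$$

*Proof:* Let $\mathbf T$ be a nonnegative matrix with largest column sum $\sigma$ and largest row sum $\rho$. By Cauchy-Schwarz,

$$\|\mathbf T^T\mathbf y\|^2\le\sum_k\Big(\sum_iT_{ik}\Big)\Big(\sum_iT_{ik}y_i^2\Big)\le\sigma\rho\|\mathbf y\|^2.\tag{5}$$

Applying this to $\mathbf G,\mathbf Q,\mathbf E,\mathbf j$, we get from (3) and (4)

$$\|\boldsymbol\psi\|^2_{\mathbf A_\psi^{-1}}\ge2\|\mathbf G^T\boldsymbol\psi\|^2_{\mathbf V_x^{-1}},$$

$$\|\boldsymbol\mu\|^2_{\mathbf A_\mu^{-1}}\ge\|\mathbf Q^T\boldsymbol\mu\|^2_{\mathbf V_p^{-1}}+2\|\mathbf E^T\boldsymbol\mu\|^2_{\mathbf V_x^{-1}}+\tfrac\theta2(\mathbf j^T\boldsymbol\mu)^2+\tfrac\theta2J_Tj'\|\boldsymbol\mu\|^2.$$

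Since $\mathbf K^T\boldsymbol\lambda=(\mathbf Q^T\boldsymbol\mu,\ \mathbf E^T\boldsymbol\mu+\mathbf G^T\boldsymbol\psi)$ and $(a+b)^2\le2a^2+2b^2$, adding these gives $q(\boldsymbol\lambda)\ge\frac\theta2J_Tj'\|\boldsymbol\mu\|^2$. This settles the case $\boldsymbol\mu\ne\mathbf 0$. For $\boldsymbol\mu=\mathbf 0$, the first inequality gives $q(\boldsymbol\lambda)\ge\frac12\|\boldsymbol\psi\|^2_{\mathbf A_\psi^{-1}}$. ■

**Proposition 3** *Assume that (1) has an optimal solution and that the relaxation factors lie in $(0,1]$. Let the step sizes satisfy (3) and (4), or more generally let $q$ be positive definite. Then from any initial values the algorithm in Table I converges to a stationary point: $\hat{\mathbf z}(t)$, $\mathbf z^0(t)$ and $\mathbf z^1(t)$ tend to $\mathbf z^*$, while $\boldsymbol\lambda(t)\to\boldsymbol\lambda^*$ and $v(t)\to v^*$.*

*Proof:* By Lemma 2, $q$ is positive definite in either case. Fix any stationary point $\mathbf u^*$ and a time $t\ge1$, so that $v(t)=[\theta\,\mathbf j^T\boldsymbol\mu(t)]$. We omit $t$ and mark values at time $t+1$ by a superscript $+$. Put

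$$\mathbf u=(\hat{\mathbf z},\boldsymbol\lambda),\quad\mathbf W=\mathrm{diag}(\mathbf V,\mathbf A^{-1}),\quad\mathbf B=\mathrm{diag}(\mathbf B_z,\mathbf I),\quad\mathbf h=\Phi(\mathbf z^0,\boldsymbol\lambda^+,v),$$

$$\mathbf y=\mathbf u-\mathbf W^{-1}\Phi(\mathbf z^0,\boldsymbol\lambda,v),\qquad\mathbf y'=\mathbf u-\mathbf W^{-1}\mathbf h.$$

In this notation Table I says

$$\mathbf u^0:=(\mathbf z^0,\boldsymbol\lambda^+)=[\mathbf y],\qquad\mathbf u^1:=(\mathbf z^1,\boldsymbol\lambda^+)=[\mathbf y'],\qquad\mathbf u^+=\mathbf u+\mathbf B(\mathbf u^1-\mathbf u).\tag{6}$$

Let $U=\|\mathbf u-\mathbf u^*\|^2_{\mathbf B^{-1}\mathbf W}$. Convexity of the square gives

$$(u_i^+-u_i^*)^2-(u_i-u_i^*)^2\le B_{ii}\big((u_i^1-u_i^*)^2-(u_i-u_i^*)^2\big).$$

We sum this with weights $W_{ii}/B_{ii}$, apply Lemma 1 in each coordinate with $s=u_i^*$, and substitute $\mathbf y'=\mathbf u-\mathbf W^{-1}\mathbf h$:

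$$\begin{aligned}U^+-U&\le\|\mathbf u^1-\mathbf u^*\|^2_{\mathbf W}-\|\mathbf u-\mathbf u^*\|^2_{\mathbf W}\\&\le\|\mathbf y'-\mathbf y\|^2_{\mathbf W}+\|\mathbf y'-\mathbf u^*\|^2_{\mathbf W}-\|\mathbf y'-\mathbf u^0\|^2_{\mathbf W}-\|\mathbf u-\mathbf u^*\|^2_{\mathbf W}\\&=\|\mathbf K^T(\boldsymbol\lambda^+-\boldsymbol\lambda)\|^2_{\mathbf V^{-1}}-\|\mathbf u^0-\mathbf u\|^2_{\mathbf W}-2(\mathbf u^0-\mathbf u^*)^T\mathbf h.\end{aligned}\tag{7}$$

Next we bound the last term. By (2), subtracting $\Phi^*$ from $\mathbf h$ cannot increase $(\mathbf u^0-\mathbf u^*)^T\mathbf h$, and after the subtraction the two terms containing $\mathbf K$ cancel. Clipping is nondecreasing and 1-Lipschitz, so $(v-v^*)\,\mathbf j^T(\boldsymbol\mu-\boldsymbol\mu^*)\ge(v-v^*)^2/\theta$. Hence

$$\begin{aligned}(\mathbf u^0-\mathbf u^*)^T\mathbf h&\ge(v-v^*)\,\mathbf j^T(\boldsymbol\mu^+-\boldsymbol\mu^*)\\&\ge\tfrac1\theta(v-v^*)^2+(v-v^*)\,\mathbf j^T(\boldsymbol\mu^+-\boldsymbol\mu)\ \ge\ -\tfrac\theta4\big(\mathbf j^T(\boldsymbol\mu^+-\boldsymbol\mu)\big)^2.\end{aligned}$$

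Inserting this in (7), we obtain

$$U^+\le U-\|\mathbf z^0-\hat{\mathbf z}\|^2_{\mathbf V}-q(\boldsymbol\lambda^+-\boldsymbol\lambda).\tag{8}$$

Since $U\ge0$ and $q$ is positive definite, (8) shows that $\mathbf u(t)$ is bounded and that $\mathbf u^0(t)-\mathbf u(t)\to\mathbf 0$. Let $\bar{\mathbf u}=(\bar{\mathbf z},\bar{\boldsymbol\lambda})$ be a limit point of $\mathbf u(t)$, and let $\bar v=[\theta\,\mathbf j^T\bar{\boldsymbol\mu}]$. Along the corresponding subsequence, $\mathbf u^0=[\mathbf y]$ becomes in the limit

$$\bar{\mathbf u}=\big[\bar{\mathbf u}-\mathbf W^{-1}\Phi(\bar{\mathbf z},\bar{\boldsymbol\lambda},\bar v)\big].$$

So $\bar{\mathbf u}$ is stationary, and we may take $\mathbf u^*=\bar{\mathbf u}$ in (8). Then $U(t)$ is nonincreasing for $t\ge1$ and has a subsequence tending to zero, so $\mathbf u(t)\to\bar{\mathbf u}$. By continuity of the formulas in Table I, $v(t)\to\bar v$ and both $\mathbf z^0(t)$ and $\mathbf z^1(t)$ tend to $\bar{\mathbf z}$. ■

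## IV. Numerical Example

Prop. 3 needs only that $q$ be positive definite, which leaves room beyond (3) and (4). We illustrate this by direct evaluation, taking the constants reported for the six-node network in [1, Sec. IV]:

$$Q_{\mathcal S}=Q_{\mathcal N}=0.02,\quad E_{\mathcal R}=0.0137,\quad E_{\mathcal N}=0.019,\quad L_{\mathcal R}=3.4419,\quad L_{\mathcal M}=6.6124,$$

$$J_T=12,\quad j'=2,\quad V_p=4,\quad V_x=64,\quad\theta=2\times10^{-6}.$$

The bounds (3) and (4) allow $\alpha_\psi$ up to about $1.406$ and $\alpha_\mu$ up to about $6400$. Using (5) with $(a+b)^2\le7a^2+\frac76b^2$, we find that $q$ is positive definite whenever

$$\frac1{\alpha_\psi}>\frac{7L_{\mathcal R}L_{\mathcal M}}{6V_x}\approx0.415,\qquad\frac1{\alpha_\mu}>\frac{Q_{\mathcal S}Q_{\mathcal N}}{V_p}+\frac{7E_{\mathcal R}E_{\mathcal N}}{V_x}+\frac{\theta J_Tj'}2\approx1.525\times10^{-4}.$$

Thus $\alpha_\psi$ can be raised to $2.4$ while keeping $\alpha_\mu=6400$.

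## V. Conclusion

We have proved the convergence result of [1] under its original step size bounds and standing assumptions, with the interval constraints taken into account and with convergence of the full sequence. The argument consists of writing one iteration in the form (6) and applying Lemma 1 to each coordinate. The step sizes enter only through the quadratic form $q$.
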